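# Block orthogonal matching pursuit under complete perturbation: stable recovery in K iterations without a magnitude condition

Claude

*Autonomous unpublished manuscript*

**Abstract:** Liu, Zhang, Qiu, Li and Leng proved that block orthogonal matching pursuit (BOMP) recovers the support of a block $K$-sparse signal in the completely perturbed model, provided that a block-restricted isometry property (BRIP) holds and every nonzero block is large compared with the total noise $\epsilon$. We remove the second hypothesis. Let $\delta$ bound the isometry constant of order $K+1$ of the rescaled perturbed matrix, and suppose that $\theta=\sqrt{K+1}\,\delta<1$. For every block $K$-sparse signal, all the blocks missed by $K$ iterations of BOMP have total $\ell_2$ norm at most

$$(1+C\sqrt\delta)\sqrt{1+(1-\theta)^{-2}}\;\epsilon ,$$

where $C$ is an absolute constant. For arbitrary data, the residual after $K$ iterations is at most $(1+C\sqrt\delta)/(1-\theta)$ times the error of best block $K$-term approximation. Both constants are optimal up to a factor $1+O(K^{-1/4})$, uniformly in $\theta$, and no finite constant is possible for $\theta\ge1$. We also find the exact size of the largest block that can remain when BOMP makes its first wrong selection. This implies the theorem of Liu et al. for every $K$.

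**Keywords:** Compressed sensing, block sparsity, perturbation of measurement matrix, block orthogonal matching pursuit, Lebesgue-type inequality

**MSC 2010:** 94A12, 47A55, 41A46

## 1 Introduction

In the completely perturbed model of Herman and Strohmer [7], a signal $x\in\mathbb C^m$ is to be recovered from

$$\hat y=Ax+v,\qquad \hat A=A+E .$$

The decoder knows $\hat y\in\mathbb C^n$ and $\hat A\in\mathbb C^{n\times m}$, but not $v$ or $E$. Throughout, $\epsilon$ is any bound on the total noise:

$$\|\hat Ax-\hat y\|_2\le\epsilon. \tag{1.1}$$

The signal is divided into blocks $x[1],\dots,x[N]$ of arbitrary sizes, with $N\ge K+1$, and the columns of each matrix are divided accordingly. We write $\operatorname{supp}(x)=\{i: x[i]\ne0\}$ and call $x$ block $K$-sparse if $|\operatorname{supp}(x)|\le K$. The standard greedy method for such signals is BOMP [4].

> **Algorithm 1 (BOMP).** Set $\Lambda_0=\emptyset$, $x^{(0)}=0$ and $r^0=\hat y$. For $k=0,1,\dots$:
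> 1. Choose $j_{k+1}\notin\Lambda_k$ maximizing $\|\hat A[j]^*r^k\|_2$, with any fixed rule for ties.
> 2. Set $\Lambda_{k+1}=\Lambda_k\cup\{j_{k+1}\}$.
> 3. Let $x^{(k+1)}$ minimize $\|\hat y-\hat Az\|_2$ subject to $\operatorname{supp}(z)\subset\Lambda_{k+1}$, and set $r^{k+1}=\hat y-\hat Ax^{(k+1)}$.

The block-restricted isometry constant (BRIC) $\delta_{K+1}$ of $A$ is the least number such that

$$(1-\delta_{K+1})\|z\|_2^2\le\|Az\|_2^2\le(1+\delta_{K+1})\|z\|_2^2$$

for all block $(K+1)$-sparse $z$ [5]. Let $\|\cdot\|_2^{(K+1)}$ be the largest spectral norm of a submatrix with $K+1$ blocks. We assume that $\delta_{K+1}<1$ and $\|E\|_2^{(K+1)}\le\epsilon_A\|A\|_2^{(K+1)}$.

For $E=0$, the condition $\delta_{K+1}<1/\sqrt{K+1}$ is sharp for noiseless recovery in $K$ iterations [12, 16]. With noise, the support is recovered if every nonzero block has norm above $2\epsilon/(1-\sqrt{K+1}\,\delta_{K+1})$ [16, 17]. Liu, Fang and Liu [9] and Li and Wen [8] lowered this threshold to $\Theta_K(\delta_{K+1})\epsilon$, where

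$$\Theta_K(\delta)=\frac1{\sqrt{1-\delta}}+\frac{\sqrt{1+\delta}}{1-\sqrt{K+1}\,\delta}.$$

For $E\neq0$, Ding, Chen and Gu [3] treated blocks of size one. Liu, Zhang, Qiu, Li and Leng [10, Theorem 3.1] proved that BOMP, stopped when $\|r^k\|_2\le\epsilon$, recovers the support if

$$\hat\delta:=(1+\delta_{K+1})(1+\epsilon_A)^2-1<\frac1{\sqrt{K+1}} \tag{1.2}$$

and

$$\min_{i\in\operatorname{supp}(x)}\|x[i]\|_2>\Theta_K(\hat\delta)\,\epsilon. \tag{1.3}$$

A single small block violates (1.3). This is a real restriction in the perturbed model, because the total noise contains $Ex$ and therefore grows with the signal.

The $\ell_2$ error bounds known to us that avoid such a hypothesis have other costs. With exactly $K$ iterations, the coherence-based bounds of Gilbert, Muthukrishnan and Strauss [6] and Tropp [14] lose a factor of order $\sqrt K$. A two-phase variant in [6] has a bounded factor when the coherence is $O(K^{-2})$. Otherwise, constants independent of $K$ have been obtained by running more than $K$ iterations. This was done by Livshitz [11] under coherence assumptions, and in [2, 15, 18] under isometry assumptions of higher order. We know of no earlier bound independent of $K$ for exactly $K$ iterations under the sharp isometry condition.

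This paper proves such a bound. Firstly, under a hypothesis implied by (1.2), and without (1.3), we bound the total norm of the missed blocks. Secondly, we deduce stable recovery of arbitrary signals in exactly $K$ iterations. Thirdly, we show that the constants are asymptotically optimal. Finally, we show that large blocks are found under the unperturbed condition $\delta_{K+1}<1/\sqrt{K+1}$, even if $\epsilon_A$ does not decrease with $K$.

The main new step is to follow BOMP past its first wrong selection. Different wrong selections use mutually orthogonal components of the noise. If there are many of them, then one uses very little noise, and the missed blocks must be small.

Section 2 contains the notation and lemmas, and Section 3 states the theorems. Section 4 compares the constants numerically, and Section 5 concludes. The proofs are in Appendices A and B.

## 2 Notations and preliminaries

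**Notation.** For an index set $\Lambda$, $x[\Lambda]$ and $B[\Lambda]$ consist of the blocks indexed by $\Lambda$, and $\Lambda^c$ is the complement. The orthogonal projection onto the range of $B[\Lambda]$ is $P_\Lambda$, and $P_\Lambda^\perp=I-P_\Lambda$. We put $\|x\|_{2,1}=\sum_i\|x[i]\|_2$ and $\|x\|_{2,\infty}=\max_i\|x[i]\|_2$. The vector $x_K$ keeps the $K$ largest blocks of $x$. The letter $C$ denotes absolute constants, which may differ between statements.

The selections of BOMP do not change when $\hat A$ and $\hat y$ are rescaled, so we first normalize.

**Definition 2.1.** Put

$$\alpha_-=\sqrt{1-\delta_{K+1}}-\epsilon_A\sqrt{1+\delta_{K+1}},\qquad \alpha_+=(1+\epsilon_A)\sqrt{1+\delta_{K+1}},$$

$$\mu=\sqrt{\frac{\alpha_+^2+\alpha_-^2}2},\qquad \delta=\frac{\alpha_+^2-\alpha_-^2}{\alpha_+^2+\alpha_-^2},\qquad \theta=\sqrt{K+1}\,\delta,$$

and $B=\hat A/\mu$, $b=\hat y/\mu$, $\bar\epsilon=\epsilon/\mu$. Our isometry hypothesis is

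$$\alpha_->0\quad\text{and}\quad\theta<1. \tag{2.1}$$

**Lemma 2.2.** *We have $\mu\ge1$ and $\delta\le\hat\delta$, with strict inequalities if $\epsilon_A>0$. If $\alpha_->0$, the BRIC of order $K+1$ of $B$ is at most $\delta$. Condition (1.2) implies (2.1).*

*Proof.* The first claim follows from

$$\mu^2=1+\epsilon_A\Big(1+\delta_{K+1}-\sqrt{1-\delta_{K+1}^2}\Big)+\epsilon_A^2(1+\delta_{K+1}),\qquad 1+\delta=\frac{1+\hat\delta}{\mu^2}.$$

For block $(K+1)$-sparse $z$, the triangle inequality gives $\alpha_-\|z\|_2\le\|\hat Az\|_2\le\alpha_+\|z\|_2$. Since $\alpha_\pm^2=\mu^2(1\pm\delta)$, the second claim follows. Under (1.2) we have $\alpha_+<\sqrt2\le\sqrt{1-\delta_{K+1}}+\sqrt{1+\delta_{K+1}}=\alpha_++\alpha_-$, so $\alpha_->0$. ∎

For the rest of this section assume (2.1). In particular, $\delta<1/\sqrt2$. Put

$$\gamma=\frac{2\delta}{\sqrt{1-\delta}},\qquad \delta'=\delta+\gamma^2=\frac{\delta(1+3\delta)}{1-\delta}.$$

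The next lemma collects standard consequences of the BRIP.

**Lemma 2.3.** *Let $\Lambda$ and $T$ be disjoint.*

*(a) If $|\Lambda|+|T|\le K+1$, then $\|B[\Lambda]^*B[T]\|_2\le\delta$ and $\|B[T]^*P_\Lambda^\perp B[T]-I\|_2\le\delta$.*

*(b) If $|\Lambda|,|T|\le K$, then $\|P_\Lambda B[T]\|_2\le\gamma$.*

*Proof.* (a) The first matrix is a submatrix of $B[\Lambda\cup T]^*B[\Lambda\cup T]-I$. For the second, $P_\Lambda^\perp B[T]z$ is no longer than $B[T]z$, and it equals $B[T]z+B[\Lambda]z'$ for some $z'$. Its squared norm therefore lies between $(1-\delta)\|z\|_2^2$ and $(1+\delta)\|z\|_2^2$.

(b) Split each set into two parts of size at most $\lceil K/2\rceil$. By (a), each of the four resulting pieces of $B[\Lambda]^*B[T]$ has norm at most $\delta$, so the whole matrix has norm at most $2\delta$. The singular values of $B[\Lambda]$ are at least $\sqrt{1-\delta}$, which gives the claim. ∎

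The remaining lemmas are proved in Appendix A. For $0\le s<1$ and $0\le\sigma\le\delta$, define

$$\phi(s)=\frac2{\sqrt{2-s^2}-s},\qquad \eta(\sigma)=\sqrt{\frac{\delta^2-\sigma^2}{1-\sigma^2}},\qquad \tau_K(\delta)=\max_{0\le\sigma\le\delta}\frac{\phi(\sqrt{K+1}\,\sigma)}{\sqrt{1-\eta(\sigma)}}. \tag{2.2}$$

**Lemma 2.4.** *We have $\tau_K(\delta)<\Theta_K(\delta)$ and $2/\sqrt{1-\delta}\le\Theta_K(\delta)$.*

**Lemma 2.5.** *Let $G$ be a Hermitian matrix acting on at most $K+1$ blocks, with $\|G-I\|_2\le\delta$. Let $c$ be a vector with $\|c[j]\|_2=\|c\|_{2,\infty}$, and let $u$ be a unit vector supported on one block $i\ne j$. Then there is a vector $q$ such that $Gq-u$ is supported on block $j$ and*

$$\operatorname{Re}\langle c,q\rangle\le0,\qquad q^*Gq\le\tau_K(\delta)^2 .$$

The next four lemmas concern $K$ iterations of BOMP on $(B,b)$, with $b$ arbitrary. Fix any set $\Omega$ with $|\Omega|=K$, and write

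$$b=B\xi+f,\qquad \operatorname{supp}(\xi)\subset\Omega,\qquad B[\Omega]^*f=0. \tag{2.3}$$

Put $P_k=P_{\Lambda_k}$ and $T_k=\Omega\setminus\Lambda_k$. Let $\xi^k$ agree with $\xi$ on $T_k$ and vanish elsewhere. The residual and the selected correlation are

$$r^k=P_k^\perp(B\xi^k+f),\qquad t_k=\|B[j_{k+1}]^*r^k\|_2=\|B^*r^k\|_{2,\infty}.$$

The missed set $M=T_K$ and the set of wrong steps $F=\{0\le k<K: j_{k+1}\notin\Omega\}$ have the same cardinality, which we call $W$. Finally, put

$$n_k=\|(P_{k+1}-P_k)f\|_2,\qquad \nu=\|P_Kf\|_2,\qquad \omega_k=\|B[T_k]^*r^k-\xi[T_k]\|_2 .$$

The projections $P_{k+1}-P_k$ are mutually orthogonal, so

$$\sum_{k<K}n_k^2=\nu^2\le\|f\|_2^2. \tag{2.4}$$

**Lemma 2.6.** *For $0\le k<K$,*

$$\omega_k\le\delta'\|\xi^k\|_2+\gamma\nu, \tag{2.5}$$

$$\|\xi[D]\|_2\le\sqrt{|D|}\,t_k+\omega_k\qquad(D\subset T_k). \tag{2.6}$$

*For $k\in F$,*

$$t_k\le\|B[j_{k+1}]^*B\xi^k\|_2+\gamma^2\|\xi^k\|_2+\sqrt{1+\delta}\,n_k. \tag{2.7}$$

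The following lemma is a BRIP version of Tropp's argument [14]. It shows where the factor $\sqrt K$ comes from when only the first wrong step is used.

**Lemma 2.7.** *If $W\ge1$ and $k=\min F$, then*

$$t_k\le\frac{\sqrt{1+\delta}}{1-\theta}\,\nu,\qquad \|\xi[M]\|_2\le\frac{5\sqrt K}{1-\theta}\,\nu .$$

The last two lemmas remove this factor.

**Lemma 2.8.** *Suppose that $(\sqrt K+1)\delta'<1$, so that $\theta':=\sqrt K\delta'/(1-\delta')<1$. If $W\ge1$, then*

$$\sqrt W\min_{k\in F}t_k\le\frac{1+2\delta}{\sqrt{1-\delta}}\cdot\frac{\nu}{1-\theta'},\qquad \|\xi[M]\|_2\le\frac{1+2\delta}{\sqrt{1-\delta}}\cdot\frac{1+\theta'}{1-\theta'}\,\nu .$$

**Lemma 2.9.** *For every $\theta<1$,*

$$\|\xi[M]\|_2\le\frac{1+C\sqrt\delta}{1-\theta}\,\nu .$$

*If $\delta\le10^{-4}$, one may take $C=15$.*

## 3 Main theoretical results

The results of this section are proved in Appendix B. By Lemma 2.2, every statement that assumes (2.1) holds under (1.2), and $\bar\epsilon\le\epsilon$.

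**Theorem 3.1.** *Assume (2.1), and let $x$ be any block $K$-sparse signal satisfying (1.1).*

*(i) After $K$ iterations of BOMP,*

$$\|x[\Lambda_K^c]\|_2\le(1+C\sqrt\delta)\sqrt{1+\frac1{(1-\theta)^2}}\;\bar\epsilon. \tag{3.1}$$

*(ii) If $(\sqrt K+1)\delta'<1$, then also*

$$\|x[\Lambda_K^c]\|_2\le\frac{1+2\delta}{\sqrt{1-\delta}}\sqrt{1+\Big(\frac{1+\theta'}{1-\theta'}\Big)^2}\;\bar\epsilon. \tag{3.2}$$

*(iii) If $\Lambda_k\subset\operatorname{supp}(x)$ and $j_{k+1}\notin\operatorname{supp}(x)$, then*

$$\|x[\Lambda_k^c]\|_{2,\infty}\le\tau_K(\delta)\,\bar\epsilon. \tag{3.3}$$

**Remark 3.2.** Fix $\theta$ and let $K\to\infty$. Then $\Theta_K(\delta)$ tends to $1+(1-\theta)^{-1}$, while the constant in (3.1) tends to the smaller number $\sqrt{1+(1-\theta)^{-2}}$. Thus, for large $K$, all the missed blocks together are smaller than (1.3) requires each single block to be.

Guarantees that large entries are selected are not new in kind; see [1], and compare [16, Section 3]. The contribution of (iii) is its exact constant.

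**Corollary 3.3.** *Assume (2.1) and (1.1), and let $x$ be block $K$-sparse. If every nonzero block has norm greater than $\max\{\tau_K(\delta),\,2/\sqrt{1-\delta}\}\,\bar\epsilon$, then BOMP with the stopping rule $\|r^k\|_2\le\epsilon$ returns $\operatorname{supp}(x)$. These hypotheses follow from (1.2) and (1.3), so [10, Theorem 3.1] is a special case for every $K$.*

Sparsity can be dropped as well. Let $\Delta_K(\hat y)$ be the minimum of $\|\hat y-\hat Az\|_2$ over all block $K$-sparse $z$.

**Theorem 3.4.** *Assume (2.1). For every $\hat y\in\mathbb C^n$,*

$$\|r^K\|_2\le\frac{1+C\sqrt\delta}{1-\theta}\,\Delta_K(\hat y). \tag{3.4}$$

*For every $x\in\mathbb C^m$ satisfying (1.1),*

$$\|x-x^{(K)}\|_2\le\frac C{1-\theta}\Big(\epsilon+\|x-x_K\|_2+\frac{\|x-x_K\|_{2,1}}{\sqrt K}\Big). \tag{3.5}$$

**Remark 3.5.** The error estimate in [10, Theorem 3.5] assumes that the support has been recovered exactly. Estimate (3.5) holds whether or not this happens.

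**Theorem 3.6.** *Fix $K\ge1$, a common block size $d$, a noise level $\epsilon>0$, and values of $\delta_{K+1}$ and $\epsilon_A$ for which $\alpha_->0$ and $\delta>0$. Each of the following occurs for some $A,E,v$ with these parameters and some block $K$-sparse $x$ satisfying (1.1).*

*(a) If $\theta<1$, then*

$$\|x[\Lambda_K^c]\|_2\ge(1-\delta)\sqrt{1+\frac1{(1-\theta)^2}}\;\bar\epsilon .$$

*If moreover $\delta<1/4$, then $r^K\ne0$ and $\|r^K\|_2\ge\frac{1-4\delta}{1-\theta}\Delta_K(\hat y)$.*

*(b) If $\theta\ge1$, then $\|x[\Lambda_K^c]\|_2$ exceeds any prescribed number.*

*(c) If $\theta<1$ and $\tau'<\tau_K(\delta)$ is given, then $j_1\notin\operatorname{supp}(x)$ and $\|x\|_{2,\infty}>\tau'\bar\epsilon$.*

**Remark 3.7.** Under (2.1) we have $\sqrt\delta<K^{-1/4}$. Hence (3.1) and (3.4) are optimal up to a factor $1+O(K^{-1/4})$, uniformly in $\theta<1$, and (3.3) is optimal for every $K$. Optimality here refers to guarantees in which the noise enters only through (1.1). The matrix used for (a) and (b) is due to Li and Wen [8].

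Condition (1.2) forces $\epsilon_A<1/(2\sqrt{K+1})$. This restriction is not needed for finding the large blocks.

**Theorem 3.8.** *Assume only that $\delta_{K+1}<1/\sqrt{K+1}$ and $\alpha_->0$, and let $x$ be block $K$-sparse. If $\Lambda_k\subset\operatorname{supp}(x)$ and $j_{k+1}\notin\operatorname{supp}(x)$, then*

$$\|x[\Lambda_k^c]\|_{2,\infty}\le\tau_K(\delta_{K+1})\Big(\|v\|_2+\frac{\sqrt{2(1+\delta_{K+1})}}{\alpha_-}\,\epsilon_A\|\hat y\|_2\Big).$$

*In particular, $\Lambda_K$ contains every block whose norm exceeds the right-hand side.*

## 4 Numerical comparison

Table 1 evaluates the formulas above for $E=0$ and $\epsilon=1$. No simulation is involved. The third and fourth columns bound the worst-case total norm of the missed blocks over all block $K$-sparse signals. The last column is the norm that (1.3) requires of every nonzero block.

| $K$ | $\delta$ | Lower bound, Theorem 3.6(a) | Upper bound (3.2) | $\Theta_K(\delta)$ |
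|---|---|---|---|---|
| 15 | 0.05 | 1.52 | 2.19 | 2.31 |
| 100 | 0.01 | 1.48 | 1.63 | 2.12 |
| 100 | 0.02 | 1.57 | 1.95 | 2.27 |
| 100 | 0.03 | 1.69 | 2.48 | 2.47 |

**Table 1:** Values of the constants, rounded to two decimals.

## 5 Conclusion

The isometry condition that gives noiseless recovery by BOMP in $K$ iterations also gives stable recovery of every signal in $K$ iterations. This holds in the completely perturbed model, with asymptotically optimal constants and no magnitude condition.

We have not determined the exact constants in (3.1) and (3.4) for finite $K$. The value of $C$ that our proof gives for $\delta>10^{-4}$ is large, so (3.2) is the better bound for numerical use when it applies.

## A Appendix

**Proof of Lemma 2.4.** The second inequality follows from $\sqrt{1-\delta^2}\ge1-\theta$. For the first, note that $\phi$ is increasing, that $\eta$ is decreasing with $\eta\le\delta$, and that

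$$\phi(s)=\frac1{1-s}+\frac1{1+\sqrt{2-s^2}}<\frac1{1-s}+\frac12 .$$

Suppose that $\sigma\ge0.9\delta$. Since $\delta^2+0.38\delta\le0.81$,

$$\eta(\sigma)^2\le\frac{0.19\delta^2}{1-0.81\delta^2}\le\frac{\delta^2}{(1+\delta)^2}.$$

The quotient in (2.2) is therefore less than $\sqrt{1+\delta}\,\big(\frac1{1-\theta}+\frac12\big)<\Theta_K(\delta)$.

Suppose that $\sigma<0.9\delta$. The quotient is then less than $\big(\frac1{1-0.9\theta}+\frac12\big)/\sqrt{1-\delta}$. Since $\sqrt{1-\delta^2}>0.7$, it suffices to show that

$$\frac1{1-0.9\theta}\le\frac12+\frac{0.7}{1-\theta}.$$

With $z=1-\theta$, this reads $0.45z^2-0.32z+0.07\ge0$. It holds because the discriminant is negative. ∎

**Proof of Lemma 2.5.** If $c=0$, take $q=G^{-1}u$. Otherwise scale $c$ so that $\|c[j]\|_2=1$. Then $\|c\|_2\le\sqrt{K+1}$. Let $u'$ agree with $c$ on block $j$ and vanish elsewhere. For $\lambda\ge1$, put

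$$p=u-\lambda u',\qquad q=G^{-1}p,\qquad q'=(1-\delta^2)q .$$

The spectrum of $(1-\delta^2)G^{-1}$ lies in $[1-\delta,1+\delta]$. Hence

$$\|q'-p\|_2\le\delta\|p\|_2,\qquad \|p\|_2=\sqrt{1+\lambda^2},\qquad \operatorname{Re}\langle c,p\rangle\le1-\lambda. \tag{A.1}$$

If $\operatorname{Re}\langle c,q\rangle\le0$ for $\lambda=1$, we take this $q$. Indeed, $q^*Gq\le2/(1-\delta)$, which is the square of the quotient in (2.2) at $\sigma=0$.

Otherwise, (A.1) gives $\operatorname{Re}\langle c,q'\rangle\le1-\lambda+\theta\sqrt{1+\lambda^2}$, which is negative for large $\lambda$. So we can choose $\lambda>1$ with $\operatorname{Re}\langle c,q'\rangle=0$.

Work in the real inner product $\operatorname{Re}\langle\cdot,\cdot\rangle$. Let $p_\perp$ be the component of $p$ orthogonal to $c$, and define $\sigma$ by $\|p-p_\perp\|_2=\sigma\|p\|_2$. By Pythagoras' theorem and (A.1),

$$\|q'-p_\perp\|_2^2\le(\delta^2-\sigma^2)\|p\|_2^2 .$$

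Thus $\sigma\le\delta$ and $\|q'-p_\perp\|_2\le\eta\|p_\perp\|_2$, where $\eta=\eta(\sigma)$. Using $1-\delta^2=(1-\sigma^2)(1-\eta^2)$, we get

$$q^*Gq=\frac{\operatorname{Re}\langle q',p_\perp\rangle}{1-\delta^2}\le\frac{(1+\eta)(1-\sigma^2)\|p\|_2^2}{1-\delta^2}=\frac{\|p\|_2^2}{1-\eta}. \tag{A.2}$$

Put $s=(\lambda-1)/\|p\|_2$. Then $\sqrt{2-s^2}=(\lambda+1)/\|p\|_2$, so $\|p\|_2=\phi(s)$. By (A.1), $\lambda-1\le\sigma\|p\|_2\|c\|_2$, so $s\le\sqrt{K+1}\,\sigma$. The claim now follows from (A.2) and (2.2). ∎

**Proof of Lemma 2.6.** Write $T=T_k$. Since $B[T]^*f=0$,

$$B[T]^*r^k-\xi[T]=(B[T]^*B[T]-I)\xi[T]-(P_kB[T])^*(P_kB\xi^k+P_kf).$$

Lemma 2.3(b) and $\|P_kf\|_2\le\nu$ give (2.5). Each block of $B[T]^*r^k$ has norm at most $t_k$, which gives (2.6).

For $k\in F$ and $j=j_{k+1}$, we have $P_{k+1}B[j]=B[j]$. Therefore

$$B[j]^*r^k=B[j]^*B\xi^k-(P_kB[j])^*P_kB\xi^k+B[j]^*(P_{k+1}-P_k)f,$$

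and (2.7) follows from Lemma 2.3(b). ∎

**Proof of Lemma 2.7.** Here $\Lambda_k\subset\Omega$, so $r^k=P_k^\perp B\xi^k+f$. Put

$$j=j_{k+1},\qquad X=\|\xi^k\|_2,\qquad c=B[T_k]^*r^k,\qquad g=B[j]^*P_k^\perp B\xi^k .$$

Lemma 2.3(a), applied to $\Lambda_k$ and $T_k\cup\{j\}$, gives

$$\|c-\xi[T_k]\|_2^2+\|g\|_2^2\le\delta^2X^2. \tag{A.3}$$

Maximizing over $X$, and using $\|c\|_2\le\sqrt K\,t_k$ and $1-\delta^2>K/(K+1)$, we obtain

$$\|g\|_2^2\le\delta^2X^2-(X-\|c\|_2)^2\le\frac{\delta^2}{1-\delta^2}\|c\|_2^2\le\theta^2t_k^2 .$$

Also $\|B[j]^*f\|_2=\|B[j]^*P_Kf\|_2\le\sqrt{1+\delta}\,\nu$. Hence $t_k\le\theta t_k+\sqrt{1+\delta}\,\nu$, which is the first claim.

By (A.3), $\|\xi[M]\|_2\le X\le\sqrt K\,t_k/(1-\delta)$. The second claim follows because $\sqrt{1+\delta}/(1-\delta)<5$. ∎

**Proof of Lemma 2.8.** By (2.4), some $k\in F$ has $n_k\le\nu/\sqrt W$. Put $U=\sqrt W\,t_k+\gamma\nu$.

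By (2.5), (2.6) and $W\le K$, we have $(1-\delta')\|\xi^k\|_2\le\sqrt{K/W}\,U$. Therefore

$$\delta'\|\xi^k\|_2\le\theta'U/\sqrt W. \tag{A.4}$$

By (2.7) and Lemma 2.3(a), $t_k\le\delta'\|\xi^k\|_2+\sqrt{1+\delta}\,n_k$. Multiplying by $\sqrt W$ and using (A.4) gives

$$(1-\theta')U\le(\sqrt{1+\delta}+\gamma)\nu\le\frac{1+2\delta}{\sqrt{1-\delta}}\,\nu .$$

This proves the first claim. For the second, (2.5), (2.6) with $D=M$, and (A.4) give $\|\xi[M]\|_2\le(1+\theta')U$. ∎

**Proof of Lemma 2.9.** We may assume that $W\ge1$. If $\delta=0$, Lemma 2.8 applies. If $\delta>10^{-4}$, then $5\sqrt K<5/\delta<5\cdot10^6\sqrt\delta$, and Lemma 2.7 applies.

So let $0<\delta\le10^{-4}$. Then $\delta'\le1.001\delta$ and $\gamma\le2.001\delta$. Put

$$s_k=\max\{t_k,\ \nu/\sqrt W\},\qquad s=\min_{k\in F}s_k .$$

By (2.5), (2.6) and $\delta\sqrt W\le\delta\sqrt K<1$,

$$\omega_k\le\delta'(\sqrt K s_k+\omega_k)+\gamma\sqrt W s_k\le3.002\,s_k+\delta'\omega_k .$$

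Hence $\omega_k\le4s_k$, and

$$\|\xi[D]\|_2\le(\sqrt{|D|}+4)\,s_k\qquad(D\subset T_k,\ 0\le k<K). \tag{A.5}$$

*Step 1: some wrong step has a small correlation.* We claim that

$$\sqrt W\,s\le\frac{1+2\sqrt\delta}{1-\theta}\,\nu. \tag{A.6}$$

This is clear if $s=\nu/\sqrt W$. We may therefore assume that $s_k=t_k>0$ for all $k\in F$.

If $W=1$, then (A.6) follows from Lemma 2.7. If $\theta\le0.95$, then $\theta'\le\theta+6\delta$, so $1-\theta'\ge(1-\theta)(1-120\delta)>0$. In this case (A.6) follows from Lemma 2.8, because

$$\frac{1+2\delta}{\sqrt{1-\delta}\,(1-120\delta)}\le1+200\delta\le1+2\sqrt\delta .$$

It remains to treat $W\ge2$ and $\theta>0.95$. For $k\in F$, put $\beta_k=\|B[j_{k+1}]^*B\xi^k\|_2/t_k$. By (A.5) and Lemma 2.3(a),

$$\delta\|\xi^k\|_2\le1.001\,t_k,\qquad \beta_k\le\delta\sqrt{|T_k|}+4\delta. \tag{A.7}$$

We show that at most one $k\in F$ has $\beta_k>0.9$. Suppose that $k<l$ are two such steps, and put $j=j_{k+1}$ and $j'=j_{l+1}$.

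By (A.7), $\delta^2|T_l|>0.899^2>0.808$. It follows that $K>8000$ and $\delta^2|T_k\setminus T_l|<0.192$. By (A.5),

$$\|B[j]^*B(\xi^k-\xi^l)\|_2\le(\sqrt{0.192}+4\delta)\,t_k\le0.44\,t_k. \tag{A.8}$$

Next, let $z$ be a unit vector supported on $\{j,j'\}$. Lemma 2.3(a) gives $\|B[\Omega\setminus\{i\}]^*Bz\|_2^2\le\delta^2$ for each $i\in\Omega$. Summing over $i$ shows that

$$\|B[\Omega]^*B[\{j,j'\}]\|_2^2\le\frac K{K-1}\,\delta^2\le1.001\,\delta^2 .$$

On the other hand, (A.7) gives $\|B[j']^*B\xi^l\|_2>0.9\,t_l\ge0.899\,\delta\|\xi^l\|_2$. Since $\|\xi^l\|_2\le\|\xi^k\|_2$, we obtain

$$\|B[j]^*B\xi^l\|_2\le\sqrt{1.001-0.808}\;\delta\|\xi^l\|_2\le0.44\,t_k. \tag{A.9}$$

Adding (A.8) and (A.9) gives $\beta_k\le0.88$, a contradiction.

Thus at least $W-1\ge W/2$ steps $k\in F$ have $\beta_k\le0.9$. By (A.7), $\gamma^2\|\xi^k\|_2\le0.001\,t_k$, so (2.7) gives $0.099\,t_k\le\sqrt{1+\delta}\,n_k$ at each of these steps. Squaring, summing and using (2.4), we get $\sqrt W\,s\le15\nu\le\nu/(1-\theta)$. This proves (A.6).

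*Step 2: this correlation controls the missed blocks.* We claim that

$$\|\xi[M]\|_2\le(1+12\sqrt\delta)\sqrt W\,s. \tag{A.10}$$

Fix $k\in F$ with $s_k=s$. If $W\ge1/\delta$, then (A.10) follows from (A.5) with $D=M$.

Suppose that $W<1/\delta$, and put $h=\lceil1/\delta\rceil$. Let $k'\ge k$ be the first step with $|T_{k'}|\le W+h$. We have $k'<K$, because $|T_{K-1}|\le W+1$.

For $k'\le l<K$, inequality (A.5) at step $k$ gives $\|\xi^l\|_2\le(\sqrt{W+h}+4)s\le1.5\,s/\sqrt\delta$. Also $\nu\le\sqrt W s\le s/\sqrt\delta$. By (2.5),

$$\omega_l\le4\sqrt\delta\,s\qquad(k'\le l<K). \tag{A.11}$$

We now find $l$ in this range with $t_l\le(1+8\sqrt\delta)s$. If $k'=k$, take $l=k$. Otherwise $D=T_{k'}\setminus M$ has exactly $h$ elements. By (A.5) at step $k$, some $i\in D$ satisfies

$$\|\xi[i]\|_2\le(1+4/\sqrt h)\,s\le(1+4\sqrt\delta)\,s .$$

Since $i\notin M$, we have $i=j_{l+1}$ for some $k'\le l<K$. For this $l$, (A.11) gives $t_l\le\|\xi[i]\|_2+\omega_l\le(1+8\sqrt\delta)s$.

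Now (2.6) at step $l$ and (A.11) give (A.10). Finally, (A.6) and (A.10) prove the lemma, since $(1+12\sqrt\delta)(1+2\sqrt\delta)\le1+15\sqrt\delta$. ∎

## B Appendix

BOMP produces the same sets $\Lambda_k$ and vectors $x^{(k)}$ on $(B,b)$ as on $(\hat A,\hat y)$. The residuals differ by the factor $\mu$. We work with $(B,b)$ except in the proofs of Corollary 3.3 and Theorem 3.8.

**Proof of Theorem 3.1.** Put $w=b-Bx$, so that $\|w\|_2\le\bar\epsilon$.

(i), (ii) Choose $\Omega\supset\operatorname{supp}(x)$ with $|\Omega|=K$. In (2.3) we then have $B(\xi-x)=P_\Omega w$ and $f=P_\Omega^\perp w$. If $\|\xi[M]\|_2\le L\nu$, the Cauchy–Schwarz inequality gives

$$\|x[\Lambda_K^c]\|_2=\|x[M]\|_2\le\frac{\|P_\Omega w\|_2}{\sqrt{1-\delta}}+L\|P_\Omega^\perp w\|_2\le\sqrt{\frac1{1-\delta}+L^2}\;\bar\epsilon .$$

Lemma 2.9 and the inequality $(1-\delta)^{-1/2}\le1+2\delta$ give (3.1). Lemma 2.8 gives (3.2).

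(iii) Let $j=j_{k+1}$, $S=\operatorname{supp}(x)\cup\{j\}$ and $i\in\operatorname{supp}(x)\setminus\Lambda_k$. Apply Lemma 2.5 with $G=B[S]^*B[S]$, $c=B[S]^*r^k$ and $u[i]=x[i]/\|x[i]\|_2$. Extend $q$ by zero outside $S$.

The vector $z=x-x^{(k)}$ is supported in $\operatorname{supp}(x)$ and has $z[i]=x[i]$. Hence $\langle Bz,Bq\rangle=\|x[i]\|_2$. Since $r^k=Bz+w$ and $\|Bq\|_2\le\tau_K(\delta)$,

$$0\ge\operatorname{Re}\langle r^k,Bq\rangle\ge\|x[i]\|_2-\tau_K(\delta)\,\bar\epsilon .\qquad∎$$

**Proof of Corollary 3.3.** Suppose that $\Lambda_k\subsetneq\operatorname{supp}(x)$. Then

$$\|r^k\|_2\ge\alpha_-\|x-x^{(k)}\|_2-\epsilon>\epsilon,$$

so the algorithm continues. By (3.3), its next selection is correct. Once $\Lambda_k=\operatorname{supp}(x)$, we have $\|r^k\|_2\le\epsilon$ by (1.1), and it stops.

The last assertion follows from Lemmas 2.2 and 2.4, since $\Theta_K$ is increasing. ∎

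**Proof of Theorem 3.4.** Choose $\Omega$ in (2.3) so that $\|f\|_2$ is minimal. By Lemma 2.9, $\|\xi^K\|_2\le L\nu$, where $L=(1+C\sqrt\delta)/(1-\theta)\ge1$. Using $f\perp B\xi^K$, Lemma 2.3(b) and (2.4), we get

$$\begin{aligned}\|r^K\|_2^2&=\|P_K^\perp B\xi^K\|_2^2-2\operatorname{Re}\langle P_KB\xi^K,P_Kf\rangle+\|f\|_2^2-\nu^2\\&\le\|f\|_2^2+\big((1+\delta+2\gamma)L^2-1\big)\nu^2\\&\le(1+\delta+2\gamma)L^2\|f\|_2^2 .\end{aligned}$$

Since $\gamma\le4\delta$, this proves (3.4).

For (3.5), put $w=b-Bx_K$. We bound $B(x-x_K)$ by the block form of [13, Proposition 3.5]. Arrange the blocks of $x-x_K$ in decreasing order of norm and split them into groups of $K$. The $\ell_2$ norm of each group after the first is at most $K^{-1/2}$ times the $\ell_{2,1}$ norm of the preceding group. Hence

$$\|w\|_2\le\bar\epsilon+\sqrt{1+\delta}\,\Big(\|x-x_K\|_2+\frac{\|x-x_K\|_{2,1}}{\sqrt K}\Big).$$

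Write $x_K=z+z'$, with $z$ supported in $\Lambda_K$ and $z'$ in $\Lambda_K^c$. Then $B(x^{(K)}-z)=P_K(Bz'+w)$, so

$$\|x_K-x^{(K)}\|_2\le\|z'\|_2+\frac{\sqrt{1+\delta}\,\|z'\|_2+\|w\|_2}{\sqrt{1-\delta}}\le4\|z'\|_2+2\|w\|_2 .$$

Theorem 3.1(i), applied to $x_K$, gives $\|z'\|_2\le C\|w\|_2/(1-\theta)$. The triangle inequality now gives (3.5). ∎

**Proof of Theorem 3.6.** It suffices to give examples with $d=1$, $N=K+1$ and $\|b-Bx\|_2\le1$, in which the spectrum of $B^*B$ lies in $[1-\delta,1+\delta]$ and contains $1+\delta$.

Indeed, given such an example, multiply $b$ and $x$ by $\bar\epsilon$, and put $\hat A=\mu B$ and $\hat y=\mu b$. Obtain $A$ from $\hat A$ by moving each singular value to the nearest point of $[\sqrt{1-\delta_{K+1}},\sqrt{1+\delta_{K+1}}]$. Then $A$ has BRIC $\delta_{K+1}$, and $E=\hat A-A$ satisfies

$$\|E\|_2\le\epsilon_A\sqrt{1+\delta_{K+1}}=\epsilon_A\|A\|_2 .$$

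Put $v=\hat y-Ax$. For general $d$, take Kronecker products of the matrices with $I_d$ and of the vectors with a fixed unit vector.

Below, $e_i$ is a coordinate vector and $\mathbf 1$ is a vector of ones.

(a), (b) Let $a=\sqrt{1-\delta^2}$ and $t,\rho>0$. Following [8], take

$$B=\begin{pmatrix}aI_K&\delta K^{-1/2}\mathbf 1\\0&1\end{pmatrix},\qquad b=\begin{pmatrix}at\mathbf 1\\\rho\end{pmatrix}.$$

The eigenvalues of $B^*B$ are $1\pm\delta$ and, if $K>1$, $1-\delta^2$. The first $K$ entries of $B^*b$ equal $a^2t$, and the last equals $a\sqrt K\delta t+\rho$. Thus $j_1=K+1$ whenever

$$a(a-\sqrt K\delta)\,t<\rho. \tag{B.1}$$

In that case some $i\le K$ lies outside $\Lambda_K$. For $\zeta\ge0$, the signal $x=(t\mathbf 1,0)+\zeta e_i$ has $x_i=t+\zeta$ and $\|b-Bx\|_2^2\le\rho^2+\zeta^2$.

If $\theta\ge1$, then $a\le\sqrt K\delta$, so (B.1) holds for every $t$. Taking $\rho=1$ and $\zeta=0$ proves (b).

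If $\theta<1$, put $L=(1-\delta)/(1-\theta)$. Since $1+\sqrt K\delta/a>1+\theta-\delta\ge(1-\delta)(1+\theta)$,

$$a(a-\sqrt K\delta)=\frac{1-\theta^2}{1+\sqrt K\delta/a}<\frac1L .$$

So (B.1) holds for $t=L\rho$. Choose $(\rho,\zeta)=(L,1)/\sqrt{1+L^2}$. Then $x_i=\sqrt{1+L^2}$, which proves the first bound in (a).

For the second bound, the best $K$-term error is at most $\rho$, and

$$(B^{-1}b)_i=t-\frac{\delta\rho}{a\sqrt K}\ge\frac{1-3\delta}{1-\theta}\,\rho .$$

Since $x^{(K)}_i=0$, for $\delta<1/4$ we get $\|r^K\|_2\ge\sqrt{1-\delta}\,(B^{-1}b)_i\ge\frac{1-4\delta}{1-\theta}\rho>0$.

(c) Let $\sigma$ attain the maximum in (2.2), and write $\eta=\eta(\sigma)$ and $\tau=\tau_K(\delta)$. Choose $\lambda\ge1$ with $(\lambda-1)/\sqrt{1+\lambda^2}=\sqrt{K+1}\,\sigma$. In $\mathbb R^{K+1}$, put $p=e_1-\lambda e_{K+1}$, let $p_\perp$ be its component orthogonal to $\mathbf 1$, and put $q'=(1+\eta)p_\perp$.

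Then $\|p-p_\perp\|_2=\sigma\|p\|_2$, and therefore $\|q'-p\|_2=\delta\|p\|_2$. So there is a reflection $R$ in a hyperplane with $\delta Rp=q'-p$. Put $G=I-\delta R$ and $B=G^{1/2}$. The eigenvalues of $G$ are $1\pm\delta$, and $G^{-1}=(I+\delta R)/(1-\delta^2)$.

The vector $q=G^{-1}p=q'/(1-\delta^2)$ is orthogonal to $\mathbf 1$. It gives equality in (A.2), so $\langle q,p\rangle=\|Bq\|_2^2=\tau^2$.

The last entry of $G^{-1}\mathbf 1$ is at least $(1-\theta)/(1-\delta^2)>0$. Hence we can choose $t\in\mathbb R$ such that

$$x=tG^{-1}\mathbf 1+q/\tau$$

has $x_{K+1}=0$. Then $x_1=\langle x,p\rangle=\tau$. For $b=tB^{-1}\mathbf 1$, we have $\|b-Bx\|_2=1$ and $B^*b=t\mathbf 1$, so all correlations are equal.

Adding to $b$ an arbitrarily small multiple of $B^{-1}e_{K+1}$, with a suitable sign, makes the last correlation strictly largest in modulus. Rescaling $b$ and $x$ to restore $\|b-Bx\|_2=1$ changes $x_1$ arbitrarily little. This proves (c). ∎

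**Proof of Theorem 3.8.** Take $i,j,S,u,z$ as in the proof of Theorem 3.1(iii). Lemma 2.5 requires no relation between $G$ and $c$, and its proof uses only $\sqrt{K+1}\,\delta<1$. We may therefore apply it with $\delta_{K+1}$ in place of $\delta$ and

$$G=A[S]^*A[S],\qquad c=\hat A[S]^*r^k .$$

Write $\tau=\tau_K(\delta_{K+1})$. Then $\|Aq\|_2\le\tau$ and $\|q\|_2\le\tau/\alpha_-$. Since $r^k=Az+v-Ex^{(k)}$,

$$0\ge\operatorname{Re}\langle r^k,\hat Aq\rangle=\|x[i]\|_2+\operatorname{Re}\langle v-Ex^{(k)},Aq\rangle+\operatorname{Re}\langle r^k,Eq\rangle .$$

Using $\|x^{(k)}\|_2\le\|\hat Ax^{(k)}\|_2/\alpha_-$, we obtain

$$\|x[i]\|_2\le\tau\Big(\|v\|_2+\frac{\epsilon_A\sqrt{1+\delta_{K+1}}}{\alpha_-}\big(\|\hat Ax^{(k)}\|_2+\|r^k\|_2\big)\Big).$$

The vectors $\hat Ax^{(k)}$ and $r^k$ are orthogonal and sum to $\hat y$. Their norms therefore add up to at most $\sqrt2\,\|\hat y\|_2$, which proves the bound.

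If no wrong selection occurs in $K$ iterations, then $\Lambda_K=\operatorname{supp}(x)$. Otherwise the bound applies at the first wrong selection. This proves the last assertion. ∎

## References

[1] T. T. Cai and L. Wang, Orthogonal matching pursuit for sparse signal recovery with noise, *IEEE Trans. Inform. Theory* **57** (2011), 4680–4688.

[2] A. Cohen, W. Dahmen and R. DeVore, Orthogonal matching pursuit under the restricted isometry property, *Constr. Approx.* **45** (2017), 113–127.

[3] J. Ding, L. Chen and Y. Gu, Perturbation analysis of orthogonal matching pursuit, *IEEE Trans. Signal Process.* **61** (2013), 398–410.

[4] Y. C. Eldar, P. Kuppinger and H. Bölcskei, Block-sparse signals: Uncertainty relations and efficient recovery, *IEEE Trans. Signal Process.* **58** (2010), 3042–3054.

[5] Y. C. Eldar and M. Mishali, Robust recovery of signals from a structured union of subspaces, *IEEE Trans. Inform. Theory* **55** (2009), 5302–5316.

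[6] A. C. Gilbert, S. Muthukrishnan and M. J. Strauss, Approximation of functions over redundant dictionaries using coherence, in: *Proc. 14th ACM-SIAM Symposium on Discrete Algorithms* (2003), 243–252.

[7] M. A. Herman and T. Strohmer, General deviants: An analysis of perturbations in compressed sensing, *IEEE J. Sel. Topics Signal Process.* **4** (2010), 342–349.

[8] H. Li and J. Wen, A new analysis for support recovery with block orthogonal matching pursuit, *IEEE Signal Process. Lett.* **26** (2019); arXiv:1811.02152.

[9] C. Liu, Y. Fang and J. Liu, Some new results about sufficient conditions for exact support recovery of sparse signals via orthogonal matching pursuit, *IEEE Trans. Signal Process.* **65** (2017), 4511–4524.

[10] C. Liu, F. Zhang, W. Qiu, C. Li and Z. Leng, A perturbation analysis based on group sparse representation with orthogonal matching pursuit, *J. Inverse Ill-Posed Probl.*, published online 2020, doi:10.1515/jiip-2019-0043.

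[11] E. D. Livshitz, On the optimality of the orthogonal greedy algorithm for $\mu$-coherent dictionaries, *J. Approx. Theory* **164** (2012), 668–681.

[12] Q. Mo, A sharp restricted isometry constant bound of orthogonal matching pursuit, preprint (2015), arXiv:1501.01708.

[13] D. Needell and J. A. Tropp, CoSaMP: Iterative signal recovery from incomplete and inaccurate samples, *Appl. Comput. Harmon. Anal.* **26** (2009), 301–321.

[14] J. A. Tropp, Greed is good: Algorithmic results for sparse approximation, *IEEE Trans. Inform. Theory* **50** (2004), 2231–2242.

[15] J. Wang and B. Shim, Exact recovery of sparse signals using orthogonal matching pursuit: How many iterations do we need?, *IEEE Trans. Signal Process.* **64** (2016), 4194–4202.

[16] J. Wen, Z. Zhou, Z. Liu, M.-J. Lai and X. Tang, Sharp sufficient conditions for stable recovery of block sparse signals by block orthogonal matching pursuit, *Appl. Comput. Harmon. Anal.* **47** (2019); arXiv:1605.02894.

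[17] J. Wen, Z. Zhou, J. Wang, X. Tang and Q. Mo, A sharp condition for exact support recovery with orthogonal matching pursuit, *IEEE Trans. Signal Process.* **65** (2017), 1370–1382.

[18] T. Zhang, Sparse recovery with orthogonal matching pursuit under RIP, *IEEE Trans. Inform. Theory* **57** (2011), 6215–6221.
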